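\documentclass[11pt,a4paper]{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{problem}{Problem}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\begin{document}

\begin{center}
{\Large\bf A short proof of practical stability\\[.25em]
for an extremum seeking unicycle with a moving target}\\[1em]
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
This paper gives a short, self-contained proof of the tracking theorem of Grushkovskaya, Michalowsky, Zuyev, May and Ebenbauer. In that theorem, a unicycle measures its squared distance to a target of bounded speed, and a disc around the target is practically uniformly asymptotically stable if the gain exceeds an explicit threshold. The dither frequency and the turning rate are large and have a fixed integer ratio. We examine only the turn that precedes a first violation of the expected error bound, and obtain a contradiction from the area of one closed curve. The threshold and the set of initial states are unchanged. The control functions need only be continuous, and continuously differentiable where the cost is positive.
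\end{abstract}

\section{Introduction}

An extremum seeking controller steers a system towards the minimizer of a cost of which only the current value is measured. Many such controllers rely on the fact that fast oscillations produce motion along Lie brackets~\cite{KJ87,Durr13}. A large family of them, which includes the laws of~\cite{Durr13,SK14,SD17}, was described in~\cite{GZE18}. Grushkovskaya, Michalowsky, Zuyev, May and Ebenbauer applied this family to a unicycle that pursues a moving target. Their main result~\cite[Theorem~3]{GMZME} gives a condition on the gain under which a sublevel set of the squared distance is practically uniformly asymptotically stable. It admits unbounded target paths and controls that are not smooth at the target.

The proof in~\cite{GMZME} expands the state in a Volterra series with four inputs and bounds a remainder containing triple integrals of iterated Lie derivatives. It then passes to the cost by a second expansion, iterates over periods, and estimates the solution between the sampling times. This scheme goes back to~\cite{GZE18} and remains in use~\cite{GE26}. We know of no other published proof of the theorem, although later general theories address its separate difficulties. Disturbances are treated in~\cite{LEM22}, and in~\cite{ZF23} by means of a neutral delay equation and Lyapunov--Krasovskii functionals. Nonsmooth periodic vector fields are treated by second-order near-identity transformations, combined with a cutoff in~\cite{AP24} and with lexicographic derivatives in~\cite{AES26}. Each of these routes constructs an averaged system and transfers its stability to the original one.

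The main contribution of the present paper is a one-page argument that needs no such transfer. We compare the tracking error with an explicit exponential barrier and look back one period from the first contact. At the contact the vehicle is away from the target, so the singularity of the control plays no role. Because we look backwards, the Cauchy--Schwarz inequality bounds the growth of the distance by the displacement along one fixed direction. This scalar displacement is found from a first-order Taylor formula and one trigonometric integral. As a second contribution, the argument shows that the assumptions of~\cite{GMZME} on second derivatives, and on derivatives at or near the target, can be dropped.

The individual tools are classical. First-contact arguments are standard for differential inequalities~\cite{Wal70}. Testing stability by increments over a time window is the idea of~\cite{AeP98}, and windows extending into the past are used in~\cite{ZF23}. The interpretation of a Lie bracket coefficient as an enclosed area can be found in~\cite{LK95}. The simplification comes from combining these tools with the projection just described.

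Section~\ref{Prel} fixes the setting and the assumptions. Section~\ref{Main} states a tracking estimate and deduces the stability theorem from it, and Section~\ref{Ex} lists examples. Appendix~A proves the estimate.

\section{Problem Statement and Preliminaries}\label{Prel}

\subsection{Problem statement}

As in~\cite{GMZME}, the position $x\in\mathbb R^2$ of the vehicle obeys
\begin{equation}\label{uni}
\dot x_1=u\cos(\Omega t),\qquad \dot x_2=u\sin(\Omega t).
\end{equation}
The measured cost is $J=\kappa\|x-\gamma(t)\|^2$, where $\kappa>0$ and $\gamma$ is the path of the target. The control is
\begin{equation}\label{cont}
u=\sqrt{\vartheta\alpha\omega}\,\big(F_1(J)\cos(\omega t)+F_2(J)\sin(\omega t)\big),
\qquad \omega=k\Omega,\quad \alpha=4(1-k^{-2}).
\end{equation}
The gain $\vartheta>0$ and the integer $k\ge2$ are fixed, and $\omega$ is the large parameter.

\begin{problem}
Given $\lambda>0$, find conditions under which the discs
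\[
\mathcal L_{\lambda,t}=\{x\in\mathbb R^2:\kappa\|x-\gamma(t)\|^2\le\lambda\},\qquad t\ge0,
\]
are practically uniformly asymptotically stable for \eqref{uni}--\eqref{cont}.
\end{problem}

\subsection{Notations}

We write $a\cdot b$ for the scalar product, $B_\delta(S)$ for the open $\delta$-neighborhood of a set $S$, and
\[
e(\theta)=(\cos\theta,\sin\theta),\qquad F=(F_1,F_2),\qquad T=\frac{2\pi}{\Omega}=\frac{2\pi k}{\omega}.
\]
Along a solution, $\xi(t)=x(t)-\gamma(t)$ and $r(t)=\|\xi(t)\|$. Solutions need not be unique, and our statements apply to every maximal solution.

\subsection{Preliminaries}

We use the stability notion of~\cite[Definition~1]{GMZME}, with initial states restricted as in~\cite[Theorem~3]{GMZME}.

\begin{definition}\label{def}
The family $\mathcal L_{\lambda,t}$ is \emph{practically uniformly asymptotically stable with initial states in $B_\delta(\mathcal L_{\lambda,t_0})$} if it has the three properties below. Each implication is required for all $t_0\ge0$ and $\omega>\omega_0$.
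\begin{itemize}
\item \emph{Stability.} Every $\varepsilon>0$ admits $\delta',\omega_0>0$ such that $x(t_0)\in B_{\delta'}(\mathcal L_{\lambda,t_0})$ implies $x(t)\in B_\varepsilon(\mathcal L_{\lambda,t})$ for $t\ge t_0$.
\item \emph{Attractivity.} Every $\varepsilon>0$ admits $t_1,\omega_0>0$ such that $x(t_0)\in B_{\delta}(\mathcal L_{\lambda,t_0})$ implies $x(t)\in B_\varepsilon(\mathcal L_{\lambda,t})$ for $t\ge t_0+t_1$.
\item \emph{Boundedness.} There are $c,\omega_0>0$ such that $x(t_0)\in B_{\delta}(\mathcal L_{\lambda,t_0})$ implies $x(t)\in B_c(\mathcal L_{\lambda,t})$ for $t\ge t_0$.
\end{itemize}
\end{definition}

Our assumptions involve two constants $\rho,\nu>0$.
\begin{itemize}
\item[(C1)] $F$ is continuous on $[0,\rho]$ and of class $C^1$ on $(0,\rho]$, where $F_1F_2'-F_2F_1'=-1$.
\item[(C2)] $\gamma\in C^1([0,\infty);\mathbb R^2)$ and $\|\dot\gamma(t)\|\le\nu$ for all $t\ge0$.
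\end{itemize}

Both follow from the hypotheses of~\cite[Theorem~3]{GMZME}. Indeed, (C2) is hypothesis (B3) of that theorem. The functions $F_i$ there are continuous, the zeros of $F_1$ are isolated, and $F_2=-F_1\int F_1^{-2}\,dz$. Hypothesis (B1) includes that $\xi\mapsto F_i(\kappa\|\xi\|^2)$ is $C^2$ for $0<\kappa\|\xi\|^2\le\rho$. Restricting it to a ray shows that $F$ is $C^1$ on $(0,\rho]$. The relation $(F_2/F_1)'=-F_1^{-2}$ gives the identity in (C1) wherever $F_1\ne0$, and continuity extends it to the zeros of $F_1$. We do not use the rest of (B1), which asks for continuous first and second Lie derivatives, or the derivative bounds (B2).

\section{Main results}\label{Main}

\subsection{Tracking estimate}

Put
\[
R=\sqrt{\rho/\kappa},\qquad \sigma=2\kappa\vartheta,\qquad r_*=\nu/\sigma .
\]
Up to a small margin, the distance to the target stays below the solution of $\dot m=\nu-\sigma m$ with the same initial value.

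\begin{theorem}\label{thm_est}
Let {\rm(C1)} and {\rm(C2)} hold, and let $\varepsilon>0$. There is an $\omega_0$, depending only on $\varepsilon,F,\rho,\nu,\kappa,\vartheta,k$, with the following property. If $\omega>\omega_0$ and $t_0\ge0$, then every solution of \eqref{uni}--\eqref{cont} with $\max\{r(t_0),r_*\}+\varepsilon<R$ exists for all $t\ge t_0$ and satisfies
\begin{equation}\label{est}
r(t)<m(t)+\varepsilon,\qquad\text{where}\quad m(t)=r_*+\big(r(t_0)-r_*\big)e^{-\sigma(t-t_0)}.
\end{equation}
\end{theorem}

Appendix~A contains the proof. Apart from calculus, it uses only local existence and continuation of solutions for equations with a continuous right-hand side.

\subsection{Stability conditions}

The next statement contains~\cite[Theorem~3]{GMZME}. It also contains the finite entry time and the decay estimate obtained in the proof of that theorem, where the rate is $2\kappa\beta$ with some $\beta<\vartheta$.

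\begin{theorem}\label{thm_main}
Let {\rm(C1)} and {\rm(C2)} hold, and let
\[
0<\lambda<\rho,\qquad 0<\delta<\frac{\sqrt\rho-\sqrt\lambda}{\sqrt\kappa},\qquad \vartheta>\frac{\nu}{2\sqrt{\kappa\lambda}}.
\]
Then $\mathcal L_{\lambda,t}$ is practically uniformly asymptotically stable for \eqref{uni}--\eqref{cont} with initial states in $B_\delta(\mathcal L_{\lambda,t_0})$. Moreover, there are $t_1,\omega_0>0$ such that, for all $\omega>\omega_0$, $t_0\ge0$ and $x(t_0)\in B_\delta(\mathcal L_{\lambda,t_0})$,
\begin{equation}\label{decay}
r(t)\le r(t_0)e^{-2\kappa\vartheta(t-t_0)}+\sqrt{\lambda/\kappa}\ \text{ for }t\ge t_0,
\qquad x(t)\in\mathcal L_{\lambda,t}\ \text{ for }t\ge t_0+t_1 .
\end{equation}
\end{theorem}

\begin{proof}
Let $\ell=\sqrt{\lambda/\kappa}$ be the radius of $\mathcal L_{\lambda,t}$. The hypotheses say that $r_*<\ell<\ell+\delta<R$. Take any $0<\varepsilon<\min\{R-\ell-\delta,\ \ell-r_*\}$. For large $\omega$, Theorem~\ref{thm_est} applies to all solutions with $r(t_0)<\ell+\delta$ and gives
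\[
r(t)<\max\{r(t_0),\ell\}+\varepsilon,\qquad r(t)<r(t_0)e^{-\sigma(t-t_0)}+r_*+\varepsilon .
\]
The first inequality gives boundedness with $c=\delta+\varepsilon$. It also keeps solutions that start in $B_{\min\{\delta,\varepsilon\}}(\mathcal L_{\lambda,t_0})$ inside $B_{2\varepsilon}(\mathcal L_{\lambda,t})$. This is stability, since $\varepsilon$ can be arbitrarily small. The second inequality gives \eqref{decay}, and hence attractivity, with $t_1=\sigma^{-1}\ln\big(R/(\ell-r_*-\varepsilon)\big)$.
\end{proof}

If (C1) holds for every $\rho$, then every $\delta>0$ is admissible, and the stability is semi-global.

\begin{remark}
Here, as in the proof in~\cite{GMZME}, $k$ is fixed and $\Omega=\omega/k$ grows with $\omega$. An arbitrary fixed $\Omega$ would not suffice. For $\gamma(t)=(\nu/\Omega)e(\Omega t)$, the lateral error $q=\xi\cdot e(\Omega t+\pi/2)$ satisfies $|q|\le r$ and $\dot q\le\Omega r-\nu$. Hence $\limsup_{t\to\infty}r(t)\ge\nu/\Omega$ for any control.
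\end{remark}

\section{Examples}\label{Ex}

The choice $F(z)=(z,1)$ of~\cite{Durr13} satisfies (C1) for every $\rho$. For $F=\sqrt\phi\,(\sin\psi,\cos\psi)$, the identity in (C1) reads $\phi\psi'=1$. Thus (C1) also holds for every $\rho$ when $(\phi,\psi)$ is one of
\[
(1,\ z),\qquad (z,\ \ln z),\qquad \Big(\frac{1-e^{-z}}{1+e^z},\ e^z+2\ln(e^z-1)\Big),
\]
with $F(0)$ defined by continuity. These are the laws of~\cite{SK14}, \cite{SD17} and~\cite{GZE18}, so all four controls discussed in~\cite{GMZME} are covered.

The pair $(\phi,\psi)=(\sqrt z,\,2\sqrt z)$ satisfies (C1) as well. In this case the gradient of $F_2(\kappa\|\xi\|^2)$ grows like $\|\xi\|^{-1/2}$ near the target, which (B2) forbids. Our assumptions are therefore strictly weaker than those of~\cite[Theorem~3]{GMZME}.

\section*{Conclusions}

For a quadratic cost and a target of bounded speed, the tracking theorem of~\cite{GMZME} follows from two estimates of one scalar integral over a single turn. One continuous derivative of the control functions away from the target is enough. Like the original statement, our theorems assert the existence of $\omega_0$, and we have not computed its value.

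\begin{thebibliography}{99}\small

\bibitem{AES26} H.~Abdelfattah, S.~A.~Eisa, and P.~Stechlinski. Nonsmooth higher-order averaging theory with application to extremum seeking optimization and control. arXiv:2606.00969, 2026.

\bibitem{AP24} M.~Abdelgalil and J.~I.~Poveda. Initialization-free Lie-bracket extremum seeking in $\mathbb R^n$. arXiv:2401.11319, 2024.

\bibitem{AeP98} D.~Aeyels and J.~Peuteman. A new asymptotic stability criterion for nonlinear time-variant differential equations. \emph{IEEE Trans. Automat. Control}, 43:968--971, 1998.

\bibitem{Durr13} H.-B.~D\"urr, M.~S.~Stankovi\'c, C.~Ebenbauer, and K.~H.~Johansson. Lie bracket approximation of extremum seeking systems. \emph{Automatica}, 49:1538--1552, 2013.

\bibitem{GE26} V.~Grushkovskaya and C.~Ebenbauer. Lie bracket approximations of RMSprop for extremum seeking control. arXiv:2609.06505, 2026.

\bibitem{GMZME} V.~Grushkovskaya, S.~Michalowsky, A.~Zuyev, M.~May, and C.~Ebenbauer. A family of extremum seeking laws for a unicycle model with a moving target: theoretical and experimental studies. arXiv:1802.09285, 2018.

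\bibitem{GZE18} V.~Grushkovskaya, A.~Zuyev, and C.~Ebenbauer. On a class of generating vector fields for the extremum seeking problem: Lie bracket approximation and stability properties. \emph{Automatica}, 94:151--160, 2018.

\bibitem{KJ87} J.~Kurzweil and J.~Jarn\'{\i}k. Limit processes in ordinary differential equations. \emph{Z. Angew. Math. Phys.}, 38:241--256, 1987.

\bibitem{LEM22} C.~Labar, C.~Ebenbauer, and L.~Marconi. ISS-like properties in Lie-bracket approximations and application to extremum seeking. \emph{Automatica}, 136:110041, 2022.

\bibitem{LK95} N.~E.~Leonard and P.~S.~Krishnaprasad. Motion control of drift-free, left-invariant systems on Lie groups. \emph{IEEE Trans. Automat. Control}, 40:1539--1554, 1995.

\bibitem{SK14} A.~Scheinker and M.~Krsti\'c. Extremum seeking with bounded update rates. \emph{Systems \& Control Letters}, 63:25--31, 2014.

\bibitem{SD17} R.~Suttner and S.~Dashkovskiy. Exponential stability for extremum seeking control systems. \emph{IFAC-PapersOnLine}, 50:15464--15470, 2017.

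\bibitem{Wal70} W.~Walter. \emph{Differential and Integral Inequalities}. Springer, 1970.

\bibitem{ZF23} J.~Zhang and E.~Fridman. Lie-brackets-based averaging of affine systems via a time-delay approach. \emph{Automatica}, 152:110971, 2023.

\end{thebibliography}

\section*{Appendix A. Proof of Theorem~\ref{thm_est}}

The symbols $O$ and $o$ refer to $T\to0$, that is, $\omega\to\infty$. The bounds they denote depend only on $\varepsilon,F,\rho,\nu,\kappa,\vartheta,k$. In particular, they are uniform in the solution, the target and all time variables.

The function $m$ lies between $r(t_0)$ and $r_*$, so \eqref{est} confines $\xi$ to a compact subset of the disc $\|\xi\|<R$. It therefore suffices to prove \eqref{est} for as long as the solution exists. Suppose that it fails, and let $t>t_0$ be the first time at which
\[
r(t)=m(t)+\varepsilon .
\]

\noindent\textit{Step 1. Looking back from the first contact.}
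On $[t_0,t]$ we have $r<R$, so $F(J)$ is bounded and $\dot\xi=O(T^{-1/2})$. Also $\dot m=\nu-\sigma m$, so $\dot m$ and $\ddot m$ are $O(1)$. Within a time $T$, the difference $r-m$ can thus change only by $O(T^{1/2})$. Since it has risen from $0$ to $\varepsilon$, the interval $I=[t-T,t]$ lies in $[t_0,t]$ when $T$ is small.

As $r(t)\ge\varepsilon$, we can define
\[
n=\xi(t)/r(t)=e(\varphi),\qquad p(s)=n\cdot\big(\xi(s)-\xi(t)\big),\quad s\in I .
\]
The Cauchy--Schwarz inequality and the choice of $t$ give $n\cdot\xi(t-T)\le r(t-T)<m(t-T)+\varepsilon$. Hence
\begin{equation}\label{lower}
\int_I\dot p\,ds=r(t)-n\cdot\xi(t-T)>m(t)-m(t-T)=T\big(\nu-\sigma m(t)\big)+O(T^2).
\end{equation}

\noindent\textit{Step 2. The area of the dither curve.}
Write $z(s)=\kappa r(s)^2$. By \eqref{uni} and \eqref{cont},
\begin{equation}\label{pdot}
\dot p=F(z)\cdot\dot A-n\cdot\dot\gamma,
\end{equation}
where the plane curve $A=(A_1,A_2)$ is defined by $A(t)=0$ and
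\begin{align*}
\dot A(s)&=\sqrt{\vartheta\alpha\omega}\,\cos(\Omega s-\varphi)\,e(\omega s)\\
&=\tfrac12\sqrt{\vartheta\alpha\omega}\,\Big[e\big((k+1)\Omega s-\varphi\big)+e\big((k-1)\Omega s+\varphi\big)\Big].
\end{align*}
Note that $\dot A=O(T^{-1/2})$. Since $k\pm1$ are distinct positive integers, the two harmonics have zero mean on $I$ and are orthogonal there. Thus $A(t-T)=A(t)=0$, and this closed curve has signed area
\[
\int_IA_1\dot A_2\,ds=\frac{\vartheta\alpha\omega}{4}\cdot\frac T2\Big(\frac1{(k+1)\Omega}+\frac1{(k-1)\Omega}\Big)=\vartheta T .
\]
On a closed curve, $\int_IA_i\dot A_j\,ds=-\int_IA_j\dot A_i\,ds$. So for all constant $a,b\in\mathbb R^2$,
\begin{equation}\label{area}
\int_Ia\cdot\dot A\,ds=0,\qquad \int_I(a\cdot A)(b\cdot\dot A)\,ds=(a_1b_2-a_2b_1)\,\vartheta T .
\end{equation}

\noindent\textit{Step 3. Linearization at the contact.}
For $s\in I$, both $\xi(s)-\xi(t)$ and $p(s)$ are $O(T^{1/2})$, and
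\[
z(s)-z(t)=2\kappa r(t)p(s)+\kappa\|\xi(s)-\xi(t)\|^2=2\kappa r(t)p(s)+O(T).
\]
For small $T$, the values $z(s)$ therefore lie in $[\kappa\varepsilon^2/2,\rho]$, where $F'$ is bounded and uniformly continuous. With $a=F(z(t))$ and $b=F'(z(t))$, Taylor's formula gives
\begin{equation}\label{taylor}
F(z(s))=a+2\kappa r(t)\,p(s)\,b+o(T^{1/2}).
\end{equation}
In particular $F(z)=a+O(T^{1/2})$ on $I$. Then \eqref{pdot} gives $\dot p=a\cdot\dot A+O(1)$, and integration from $t$ gives $p=a\cdot A+O(T)$. Inserting this into \eqref{taylor}, and the result into \eqref{pdot}, we obtain
\[
\dot p=a\cdot\dot A+2\kappa r(t)\,(a\cdot A)(b\cdot\dot A)-n\cdot\dot\gamma+o(1).
\]
Here $a_1b_2-a_2b_1=-1$ by (C1), and $|n\cdot\dot\gamma|\le\nu$ by (C2). Hence \eqref{area} yields
\begin{equation}\label{upper}
\int_I\dot p\,ds\le T\big(\nu-\sigma r(t)\big)+o(T).
\end{equation}
Since $r(t)-m(t)=\varepsilon$, inequalities \eqref{lower} and \eqref{upper} together give $\sigma\varepsilon T\le o(T)$. This is false for all sufficiently large $\omega$, which proves the theorem. \qed

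\end{document}
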